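\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Kimad Revisited: Layer-Wise Error Feedback\\ without a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Kimad, a layer-wise form of EF21 error feedback, was proved with three lemmas and a Lyapunov function. We prove it, with the same assumptions, step sizes and constants, by treating the whole run as one vector and adding two inequalities. The argument also shows that the compressors only need to contract on average over the run.
\end{abstract}

\section{Introduction}
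Large models are trained over networks whose bandwidth is limited and changes with time. Gradient compression reduces the traffic, and error feedback keeps the lost information from spoiling convergence. Xin, Ilin, Zhang, Canini and Richt\'arik~\cite{kimad} combine the two in Kimad. Their main theorem gives an $\mathcal O(1/K)$ rate for smooth nonconvex objectives when each layer has its own step size and compressor.

Their proof follows the EF21 analysis~\cite{ef21}, which is the simplest earlier route to such a bound that we know. It derives one recursion for the objective and another for the estimation error, and then finds a combination of the two that decreases in every round. However, the theorem concerns only a sum over rounds, so this establishes more than is needed.

We work with the sum from the start. Over a run, the gradients form one vector $g$ and their estimates form one vector $u$. Smoothness bounds $2\inner{g}{u}$, compression bounds $\norm{g-u}^2$, and these two quantities add up to $\norm{g}^2+\norm{u}^2$. The step size condition is exactly what makes $\norm{u}^2$ cancel.

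Our contributions are as follows:
\begin{itemize}
\item We prove the Kimad theorem at full strength with no auxiliary lemma, no round-by-round error recursion and no Lyapunov function (Theorem~\ref{thm:main}, Appendix~\ref{app:main}).
\item We observe that the same proof needs only one contraction inequality per layer for the entire run (Theorem~\ref{thm:avg}). It covers runs on which the earlier Lyapunov function increases.
\item As a by-product, we remove Young's inequality and the Lipschitz assumption under a different step size rule (Theorem~\ref{thm:one}).
\end{itemize}

\section{Background and Related Work}
\subsection{Layer-Wise Training}
The task is to minimize a differentiable function $f:\R^d\to\R$ with $f\ge f^{\inf}\in\R$. A model $x=(x_1,\dots,x_\ell)$ consists of layers $x_i\in\R^{d_i}$, and $\nabla_i f$ is the corresponding block of the gradient. Unmarked norms are Euclidean. Sums and maxima over $i$ run over all layers.

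\subsection{Gradient Compression}
For $\alpha\in(0,1]$, the class $\mathbb C^{d}(\alpha)$ consists of the possibly random maps $\cC:\R^d\to\R^d$ such that
\[
\E\norm{\cC(v)-v}^2\le(1-\alpha)\norm{v}^2\qquad\text{for all }v\in\R^d.
\]
Inside an algorithm this bound is understood conditionally on the past, as in~\cite{kimad}. No independence between layers is assumed.

\subsection{Error Feedback}
Error feedback is due to Seide et al.~\cite{seide}. Richt\'arik, Sokolov and Fatkhullin~\cite{ef21} introduced EF21. They bound its error by contraction followed by Young's inequality, and we borrow that pairing. Their proof and the one in~\cite{kimad} then use the descent lemma of PAGE~\cite{page} and a Lyapunov function. Later work improves the smoothness constants~\cite{reloaded}, treats layer-wise non-Euclidean updates~\cite{muon}, and finds optimal Lyapunov functions for strongly convex objectives~\cite{tight}. These papers aim at sharper or broader guarantees, whereas our aim is a simpler argument.

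\subsection{Whole-Run Analysis}
Estimating norms of entire signals is the small-gain method of control theory~\cite{zames}, which Nedi\'c, Olshevsky and Shi~\cite{diging} applied to gradient tracking. Sahu et al.~\cite{sahu} proposed judging a compressor by its total error over training.

The closest precedent for our argument is the nonconvex analysis of SARAH by Nguyen et al.~\cite{sarah}, which also compares the total error with the total size of the estimates. Our Steps~1 and~3 together are a layer-wise form of their Lemma~1. They bound the error at each time through a martingale identity, which biased compressors do not satisfy. Our Step~2 instead obtains the total error directly from one linear inequality.

\section{Methodology}
We study the iteration analyzed in~\cite{kimad}, writing $u^k$ for the estimator called $\hat u^k$ there. Fix $x^0,u^0\in\R^d$ and $\gamma,w_1,\dots,w_\ell>0$. For every layer $i$ and round $k\ge0$, set
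\begin{align}
x_i^{k+1}&=x_i^k-\gamma w_iu_i^k,\label{eq:x}\\
u_i^{k+1}&=u_i^k+\cC_i^k\bigl(\nabla_i f(x^{k+1})-u_i^k\bigr).\label{eq:u}
\end{align}
The initial gap and errors are $\Delta:=f(x^0)-f^{\inf}$ and $G_i:=\norm{\nabla_i f(x^0)-u_i^0}^2$.

\subsection{Trajectories: The Run as One Vector}
Fix $K\ge1$. For sequences $v,z$ of square-integrable random vectors, define
\[
\inner{v}{z}_K:=\sum_{k=0}^{K-1}\E\inner{v^k}{z^k},\qquad \norm{v}_K^2:=\inner{v}{v}_K .
\]
We need three sequences: the estimates $u^k$, the gradients $g^k:=\nabla f(x^k)$, and the next gradients $h^k:=\nabla f(x^{k+1})$. Their $i$-th layers are the sequences $u_i$, $g_i$ and $h_i$. The quantity to be bounded is
\[
S_K:=\frac1K\sum_{k=0}^{K-1}\sum_i w_i\,\E\norm{\nabla_i f(x^k)}^2=\frac1K\sum_i w_i\norm{g_i}_K^2 .
\]

\subsection{Error Feedback: The Kimad Theorem}
Given $\alpha_i\in(0,1]$, take any $\zeta_i>0$ with $(1-\alpha_i)(1+\zeta_i)<1$, and put
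\[
\theta_i:=1-(1-\alpha_i)(1+\zeta_i),\qquad
\beta_i:=(1-\alpha_i)(1+\zeta_i^{-1}),\qquad
\theta:=\min_i\theta_i .
\]

\noindent\textbf{Theory.} The following is Theorem~1 of~\cite{kimad}. Its two smoothness assumptions are stated in Appendix~\ref{app:ass}, and our proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:layer} and~\ref{ass:global} hold, and run \eqref{eq:x}--\eqref{eq:u} with $\cC_i^k\in\mathbb C^{d_i}(\alpha_i)$. For arbitrary $\delta_1,\dots,\delta_\ell>0$, put $a:=\max_i w_i/\delta_i$ and $b:=\max_i\delta_i\beta_i$. If
\begin{equation}\label{eq:step}
\gamma^2w_i\frac{abL^2}{\theta}+\gamma w_iL_i\le1\qquad\text{for every }i,
\end{equation}
then for every $K\ge1$,
\[
S_K\le\frac{2\Delta}{\gamma K}+\frac{a\sum_i\delta_iG_i}{\theta K}.
\]
\end{theorem}

\subsection{Extensions: Weaker Hypotheses}
Neither result in this subsection is needed for Theorem~\ref{thm:main}, and both are proved in Appendix~\ref{app:ext}. The first records what the main proof actually uses. It allows rounds in which nothing is sent, provided that other rounds compensate.

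\begin{theorem}\label{thm:avg}
Let Assumptions~\ref{ass:layer} and~\ref{ass:global} hold. Let $x^k$ follow \eqref{eq:x}, where $u^1,\dots,u^K$ are any square-integrable random vectors satisfying
\begin{equation}\label{eq:avg}
\sum_{k=1}^{K}\E\norm{g_i^k-u_i^k}^2\le(1-\alpha_i)\norm{h_i-u_i}_K^2\qquad\text{for every }i.
\end{equation}
Put $\kappa:=\max_i w_i\beta_i/\theta_i$. If $\gamma^2w_i\kappa L^2+\gamma w_iL_i\le1$ for every $i$, then
\[
S_K\le\frac{2\Delta}{\gamma K}+\frac1K\sum_i\frac{w_iG_i}{\theta_i}.
\]
\end{theorem}

The second uses the fact that $h$ is a shift of $g$, so their squared norms differ only by boundary terms.

\begin{theorem}\label{thm:one}
Let only Assumption~\ref{ass:layer} hold, and run \eqref{eq:x}--\eqref{eq:u} with $\cC_i^k\in\mathbb C^{d_i}(\alpha)$ for a common $\alpha\in(0,1]$. If $\gamma w_iL_i\le\alpha/(2-\alpha)$ for every $i$, then
\[
S_K\le\frac{2\Delta}{\gamma K}+\frac{\sum_i w_iG_i}{\alpha K}.
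\]
\end{theorem}

\section{Evaluation}
\subsection{Comparison of Proofs}
The proof in~\cite{kimad} begins with a technical identity, a descent lemma and a conditional error recursion. From these it shows that
\[
\Psi^k:=f(x^k)-f^{\inf}+\frac{\gamma a}{2\theta}\sum_i\delta_i\norm{g_i^k-u_i^k}^2
\]
decreases in expectation. In our proof, the total error of a layer is a single number that appears on both sides of~\eqref{eq:self}, and we solve for it. No function $\Psi$ has to be found or verified, and the $\delta_i$ serve only to match the published constants. Table~\ref{tab:cmp} lists the differences.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Proof in~\cite{kimad}} & \textbf{Appendix~\ref{app:main}}\\
\hline
Auxiliary lemmas & three & none\\
Error control & recursion over rounds & one inequality per layer\\
Telescoped quantity & Lyapunov function $\Psi$ & the objective $f$\\
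Final combination & tuned multiplier & plain sum\\
Contraction used & conditionally, in every round & in total over the run\\
\hline
\end{tabular}
\caption{Two proofs of Theorem~\ref{thm:main}.}
\label{tab:cmp}
\end{table}

\subsection{Synthetic Example}
The omitted intermediate statements can be false on runs where our argument applies. Take one layer, $f(x)=x^2/2$ on $\R$, $f^{\inf}=0$ and $L=L_1=w_1=\delta_1=\zeta_1=1$. Let $\alpha_1=3/4$ and $\gamma=1/2$. Then $\theta_1=\beta_1=1/2$, and the step size condition holds. Start at $x^0=u^0=1$, send everything in two rounds, and send nothing in the next two:
\[
(x^0,\dots,x^4)=(1,\tfrac12,\tfrac14,\tfrac18,0),\qquad
(u^0,\dots,u^4)=(1,\tfrac12,\tfrac14,\tfrac14,\tfrac14).
\]
For $K=4$, condition~\eqref{eq:avg} reads $\frac5{64}\le\frac14\cdot\frac{25}{64}$, so Theorem~\ref{thm:avg} applies. Yet the error recursion of~\cite[Lemma~3]{kimad} would require $\frac1{64}\le\frac1{128}$ at $k=2$, and the Lyapunov function rises from $\Psi^3=\frac1{64}$ to $\Psi^4=\frac1{32}$.

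\section{Limitations And Future Work}
The elementary inequalities in our main proof are the ones used in~\cite{ef21,kimad}. The saving lies in the statements built on top of them, which we no longer need. Like the original, Theorem~\ref{thm:main} treats one worker with exact gradients, and does not cover the full bidirectional Kimad system.

Theorem~\ref{thm:one} does not replace Theorem~\ref{thm:main}. With the constants of the example it allows $\gamma\le0.6$, while \eqref{eq:step} allows $\gamma\le(\sqrt5-1)/2\approx0.618$. We leave open whether it extends to workers with different losses.

\section{Conclusion}
Once a run is viewed as one vector, the Kimad theorem is the sum of a bound on an inner product and a bound on a distance. This keeps every constant of the original statement and asks less of the compressors.

\appendix
\section{Assumptions and Basic Identities}\label{app:ass}
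\begin{assumption}[Layer smoothness]\label{ass:layer}
For some $L_1,\dots,L_\ell>0$ and all $x,s\in\R^d$,
\[
f(x+s)\le f(x)+\inner{\nabla f(x)}{s}+\tfrac12\sum_iL_i\norm{s_i}^2 .
\]
\end{assumption}

\begin{assumption}[Global smoothness]\label{ass:global}
The gradient $\nabla f$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\noindent\textbf{Young's inequality.} For $\zeta>0$ and any inner-product norm, expanding $\norm{\zeta v-z}^2\ge0$ gives $\norm{v+z}^2\le(1+\zeta)\norm{v}^2+(1+\zeta^{-1})\norm{z}^2$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write $t_i:=\gamma w_iL_i$. All norms below are finite by induction: if $x^k$ and $u^k$ are square-integrable, then so are $x^{k+1}$, $g^{k+1}$ (by Assumption~\ref{ass:global}) and $u^{k+1}$ (by contraction).

\medskip\noindent\textbf{STEP 1: THE INNER PRODUCT.}
Apply Assumption~\ref{ass:layer} at $x^k$ with $s_i=-\gamma w_iu_i^k$, and sum over $k<K$. Using $f(x^K)\ge f^{\inf}$ and taking expectations, we get
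\begin{equation}\label{eq:A}
\sum_iw_i\Bigl(2\inner{g_i}{u_i}_K-t_i\norm{u_i}_K^2\Bigr)\le\frac{2\Delta}{\gamma}.
\end{equation}

\medskip\noindent\textbf{STEP 2: THE DISTANCE.}
By \eqref{eq:u}, $g_i^{k+1}-u_i^{k+1}$ is the error made in compressing $h_i^k-u_i^k$. Contraction, followed by Young's inequality for $h_i-u_i=(g_i-u_i)+(h_i-g_i)$, gives
\begin{equation}\label{eq:self}
\begin{aligned}
\norm{g_i-u_i}_K^2&\le G_i+(1-\alpha_i)\norm{h_i-u_i}_K^2\\
&\le G_i+(1-\theta_i)\norm{g_i-u_i}_K^2+\beta_i\norm{h_i-g_i}_K^2 .
\end{aligned}
\end{equation}
Thus $\theta_i\norm{g_i-u_i}_K^2\le G_i+\beta_i\norm{h_i-g_i}_K^2$. Multiply by $w_i/\theta_i\le a\delta_i/\theta$ and sum over $i$. Then use Assumption~\ref{ass:global} with \eqref{eq:x}, and finally \eqref{eq:step}:
\begin{equation}\label{eq:B}
\begin{aligned}
\sum_iw_i\norm{g_i-u_i}_K^2-\frac a\theta\sum_i\delta_iG_i
&\le\frac{ab}{\theta}\norm{h-g}_K^2\\
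&\le\frac{abL^2}{\theta}\sum_i\gamma^2w_i^2\norm{u_i}_K^2
\le\sum_iw_i(1-t_i)\norm{u_i}_K^2 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{STEP 3: THE SUM.}
Add \eqref{eq:A} and \eqref{eq:B}. Since $2\inner{g_i}{u_i}_K+\norm{g_i-u_i}_K^2=\norm{g_i}_K^2+\norm{u_i}_K^2$, all terms $\norm{u_i}_K^2$ cancel, leaving
\[
KS_K=\sum_iw_i\norm{g_i}_K^2\le\frac{2\Delta}{\gamma}+\frac a\theta\sum_i\delta_iG_i.\qedhere
\]
\end{proof}

\section{Proofs of the Extensions}\label{app:ext}
\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Apart from integrability, Appendix~\ref{app:main} uses \eqref{eq:u} only for the first line of \eqref{eq:self}, and that line follows from \eqref{eq:avg}. Now keep the factor $w_i/\theta_i$ instead of bounding it by $a\delta_i/\theta$. Then \eqref{eq:B} holds with $\sum_iw_iG_i/\theta_i$ in place of $\frac a\theta\sum_i\delta_iG_i$, and with $\kappa$ in place of $ab/\theta$. Steps~1 and~3 are unchanged.
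\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $t:=\alpha/(2-\alpha)$ and $F:=\E f(x^K)-f^{\inf}\ge0$. Let $\inner{v}{z}_w:=\sum_iw_i\inner{v_i}{z_i}_K$, with norm $\norm{\cdot}_w$. Assumption~\ref{ass:layer} with $s_i=-\nabla_if(x)/L_i$ gives the standard bound
\[
\sum_i\norm{\nabla_if(x)}^2/L_i\le2\bigl(f(x)-f^{\inf}\bigr).
\]
As $f$ grows at most quadratically, $\nabla f$ grows at most linearly, so all expectations are finite as before. Since $w_i\le t/(\gamma L_i)$, the same bound yields
\[
\norm{h}_w^2-\norm{g}_w^2\le\sum_iw_i\,\E\norm{g_i^K}^2\le 2tF/\gamma .
\]
Adding Assumption~\ref{ass:layer} from $x^k$ to $x^{k+1}$ and from $x^{k+1}$ to $x^k$, and summing over $k<K$, gives $\inner{g-h}{u}_w\le t\norm{u}_w^2$. Hence
\[
\norm{h-u}_w^2-\norm{g-u}_w^2=\norm{h}_w^2-\norm{g}_w^2+2\inner{g-h}{u}_w\le2t\bigl(F/\gamma+\norm{u}_w^2\bigr).
\]
Insert this into the first line of \eqref{eq:self}, summed with weights $w_i$. Because $2t(1-\alpha)/\alpha=1-t$, we obtain
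\[
\norm{g-u}_w^2\le\frac1\alpha\sum_iw_iG_i+(1-t)\bigl(F/\gamma+\norm{u}_w^2\bigr).
\]
Step~1, with $f(x^K)$ retained, gives $2\inner{g}{u}_w-t\norm{u}_w^2\le2(\Delta-F)/\gamma$. Add the last two inequalities and drop the term $-(1+t)F/\gamma\le0$.
\end{proof}

\end{document}
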